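# On the inapproximability of the inverse shortest paths problem with upper bounds on nearly uniform grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burton, Pulleyblank and Toint proved that the least squares inverse shortest paths problem with upper bounds is NP-hard. We show that it is hard even to approximate on a planar rectangular grid, with origins on one face, destinations on the opposite face, *a priori* weights arbitrarily close to 1 and arbitrarily small residuals. For $m$ arcs, no polynomial algorithm guarantees a factor $(\log m)^c$ for any $c$ unless P = NP, or a factor $2^{\log^{1-\epsilon}m}$ for any $\epsilon>0$ unless NP has quasi-polynomial algorithms. The same holds for regularised least squares fitting of travel times, and for every fixed rational $\ell_p$ norm with $1<p<\infty$. On the same instances, the $\ell_1$ problem has a polylogarithmic approximation.

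**Keywords:** computational complexity, approximation, shortest paths, inverse problems, tomography.

## 1 Introduction

An inverse shortest paths problem asks for arc weights that explain some observations on the shortest paths of a network and stay close to an *a priori* estimate. When the paths themselves are observed, this is a convex quadratic program [4]. Burton, Pulleyblank and Toint [3] considered observations that only bound the costs of the shortest paths from above. They proved the resulting least squares problem NP-hard and proposed a local method.

Their reduction builds a graph that is in general not planar, and forces weights down to zero. Their leading application, seismic tomography, looks quite different. The network discretises a medium, the waves typically travel between points of its boundary, and a good estimate needs only a small correction. Several test problems in [3] are indeed two-dimensional grids with terminals on the faces. One may hope that in this setting the local method could be improved to one with a reasonable global guarantee. We show that, under standard complexity assumptions, it cannot.

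Further hardness results have appeared since [3]. Fekete et al. [15] proved that realising prescribed distances exactly is NP-complete, even in planar graphs, and Cui and Hochbaum [11] separated easy and hard cases of that problem with a penalty on the modifications. Zhang, Yang and Cai [21] obtained logarithmic inapproximability for upper bounds in general networks, under the $\ell_1$ and weighted $\ell_2$ norms. When all upper bounds are zero, as in the reduction of [3], the problem is directed Steiner forest. In general digraphs it therefore inherits the almost polynomial hardness proved by Dodis and Khanna [13]. This argument cannot reach planar networks, where Chekuri and Jain [6] approximate directed Steiner forest within a polylogarithmic factor. Recent work on planar network design with length bounds [7, 17] gives algorithms that may exceed those bounds. Almost polynomial hardness on grids is known for node-disjoint routing [9], but our problem has no disjointness constraint.

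We prove almost polynomial hardness for nearly uniform planar grids with terminals on two opposite faces. With $m$ arcs, a factor $2^{\log^{1-\epsilon}m}$ is out of reach unless NP has quasi-polynomial algorithms, and every polylogarithmic factor is NP-hard. Since a factor $4m$ is easy to obtain, the exponent $1-\epsilon$ cannot be raised above 1. The bounds apply in particular to the method of [3] stopped after polynomially many reoptimisations.

Two obstacles have to be overcome. First, paths that cross in the plane can exchange their tails, which severely restricts the possible families of shortest paths. Second, no weight comes near zero, so a reduction intended for one arc can be moved to another arc of the same path. The second obstacle is a real one: for the $\ell_1$ norm, we use it to obtain a polylogarithmic approximation whenever the residuals are small.

Section 2 defines the instances. Section 3 contains the reduction. Section 4 derives the lower bounds and examines the role of the norm, and Section 5 concludes.

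## 2 The problem

We are given a network with $m$ arcs, *a priori* weights $\bar w\ge0$, and $n$ constraints. Constraint $q$ has an origin $o_q$, a destination $d_q$ reachable from it, and a bound $u_q\ge0$. Let $C_q(w)$ be the cost of a shortest path from $o_q$ to $d_q$ under the weights $w$. The problem of [3] is

$$
\min_{w\ge0}\ f(w)=\tfrac12\|w-\bar w\|_2^2
\quad\text{subject to}\quad C_q(w)\le u_q,\quad q=1,\dots,n. \tag{1}
$$

An algorithm achieves a given *factor* if it always returns a feasible point whose objective value is within that factor of the optimum. We call $\beta_q=C_q(\bar w)-u_q$ the *residual* of constraint $q$.

Fix a rational $\delta\in(0,\frac12]$. An instance is *$\delta$-uniform* if

1. the network is a full rectangular grid in the plane;
2. all origins lie on its west face and all destinations on its east face;
3. all *a priori* weights lie in $[1-\delta,1+\delta]$;
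4. the residuals are nonnegative and their sum is at most $\delta$.

The edges of the grid may be undirected, or pairs of opposite arcs with equal *a priori* weights, or arcs oriented east and north. Our proofs cover all three conventions. Under the second, modifying an edge means modifying its eastward or northward arc.

We also consider two variants. In the *exact* problem, the constraints are $C_q(w)=u_q$. In the *regularised* problem, a number $\alpha>0$ is part of the input and one solves

$$
\min_{w\ge0}\ \frac1n\sum_{q=1}^n\big(C_q(w)-u_q\big)^2+\alpha f(w). \tag{2}
$$

## 3 The approximability of the problem

### 3.1 Projection games

A *game* $\Gamma$, or Label Cover instance, consists of a biregular bipartite multigraph $(T,V,E)$, a label set $\Sigma$ for $T$, a label set $\{0,\dots,R-1\}$ for $V$, and a possibly partial map $\pi_e:\Sigma\to\{0,\dots,R-1\}$ for each edge $e$. We write $t(e)$ for the end of $e$ in $T$, and $D$ for the degree of the vertices of $V$.

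A labelling satisfies $e$ if $\pi_e$ sends the label of $t(e)$ to the label of the other end. The *value* $\mathrm{val}(\Gamma)$ is the largest fraction of edges satisfied by one labelling. The *size* is $|\Gamma|=|E||\Sigma|R$.

We assume that for every $v\in V$ the ranges of the maps $\pi_e$, $e\ni v$, have a common element. A game violating this is immediately seen to have value below 1, so the assumption does not affect the following known results.

* **(H1)** For some $c_0>0$ and every integer $j\ge1$, a 3-SAT formula of length $s$ can be transformed in time $s^{O(j)}$ into a game whose value is 1 if the formula is satisfiable and at most $2^{-c_0j}$ otherwise [2, 14, 20].
* **(H2)** For every $c>0$, it is NP-hard to distinguish value 1 from value at most $(\log|\Gamma|)^{-c}$. This is [12, Corollary 1.4], obtained by repeating the biregular games of [19].

Our main result transfers such gaps to the grid.

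**Theorem 1** *Given a game $\Gamma$ and an integer $g\ge1$, one can construct, in time polynomial in $|\Gamma|$ and $g$, a number $f_0>0$ and a $\delta$-uniform instance whose residuals all equal some $\Delta>0$, with the following properties.*

1. *Some $w\ge0$ satisfies $C_q(w)=u_q$ for all $q$. If $\mathrm{val}(\Gamma)=1$, it can be chosen with $f(w)=f_0$.*
2. *If $\mathrm{val}(\Gamma)\le g^{-2}$, then every $w\ge0$ with $f(w)\le gf_0$ satisfies*
$$
\frac1n\sum_{q=1}^n\big(C_q(\bar w)-C_q(w)\big)\le13\,\Delta\sqrt{\frac{f(w)}{gf_0}}. \tag{3}
$$
*In particular, every feasible $w$ has $f(w)\ge gf_0/169$.*

*The weights and bounds have a common denominator bounded by a polynomial in $|\Gamma|$ and $g$.*

The proof occupies the rest of this section and has four steps.

1. We give each constraint a family of abstract *routes* through $r$ layers of points.
2. We show that, if the value is small, no function of small norm on the points has a large sum along some route of most constraints.
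3. We make the routes the shortest paths of a grid, each point becoming a long straight wire.
4. We choose the upper bounds.

### 3.2 Constraints and their routes

Let $r=2g^2R^2+1$. Choose primes $Q$ and $K$ with

$$
\max(r,DR)<Q\le2\max(r,DR),\qquad |V|Q^2\le K\le2|V|Q^2 .
$$

We first define $K$ *tests*. In the spirit of Feige's multi-prover system [14], a test compares many edges at a single vertex.

For each $v\in V$, number from $0$ to $DR-1$ the pairs $(e,s)$ with $e\ni v$ and $0\le s<R$. The residue of $k\in\{0,\dots,K-1\}$ modulo $|V|Q^2$ encodes a triple $(v,\xi,\xi')\in V\times\mathbf Z_Q^2$. Test $k$ consists of $v$ and the pairs $(e_i,s_i)$, $i=1,\dots,r$, whose numbers are $((\xi+i\xi')\bmod Q)\bmod DR$.

Each triple comes from at most two values of $k$, and each number from at most $2Q/(DR)$ residues modulo $Q$. For uniform $(\xi,\xi')$, the residues $\xi+i\xi'$ are uniform and pairwise independent. Hence, for uniform $k$ and $i\ne j$,

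$$
\Pr[(e_i,s_i)=(e,s)]\le\frac4{|E|R},\qquad
\Pr[(e_i,s_i,e_j,s_j)=(e,s,e',s')]\le\frac8{|V|D^2R^2}. \tag{4}
$$

Set $S=K^8$ and $M=(r+1)S$. A *slope* is an integer $0\le\sigma<S$. If its digits in base $K$ are $\sigma_0,\dots,\sigma_7$, let

$$
\kappa(\sigma)=(\sigma_0\sigma_4+\sigma_1\sigma_5+\sigma_2\sigma_6+\sigma_3\sigma_7)\bmod K .
$$

There are $n=MS$ constraints, indexed by the pairs $q=(h_0,\sigma)$ with $0\le h_0<M$. Constraint $q$ uses test $\kappa(\sigma)$. Its *height* in layer $i$ is $h_i=h_0+i\sigma$, for $0\le i\le r+1$. All these heights are less than $2M$.

Each layer contains a copy of the set of *points*

$$
y=(h,c,t,\lambda),\qquad 0\le h<2M,\quad0\le c<2R,\quad t\in T,\quad\lambda\in\Sigma .
$$

Put $N=4MR|T|$, so that a layer has $H=N|\Sigma|$ points. A point of layer $i\in\{1,\dots,r\}$ is *admissible* for $q$ if

$$
h=h_i,\qquad t=t(e_i),\qquad \pi_{e_i}(\lambda)=c-s_i ,
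$$

where $(e_i,s_i)$ comes from the test of $q$. A *route* of $q$ is a sequence $y_1,\dots,y_r$ of admissible points, one in each of these layers, for which $c-s_i$ takes the same value $b$ throughout. By our assumption on $\Gamma$, every constraint has a route.

The coordinates $h$ and $c$ are there to permit a planar drawing. We must prevent a solution from using them to learn which test it faces. The shifts $s_i$ do this for $c$. For $h$ we use the following form of Lindsey's lemma on inner products (see [8]).

**Lemma 1** *Let $\psi_k(\sigma)=\mathbf 1[\kappa(\sigma)=k]-1/K$. For finitely supported $\nu,\nu':\mathbf Z\to\mathbf R$ and integers $i,j$,*

$$
\Big|\sum_{h\in\mathbf Z}\sum_{\sigma=0}^{S-1}\psi_k(\sigma)\,\nu(h+i\sigma)\,\nu'(h+j\sigma)\Big|\le\frac S{K^2}\|\nu\|_2\|\nu'\|_2 .
$$

*Moreover, each test is used by at most $2S/K$ slopes.*

**Proof.** Let $\zeta$ be a primitive $K$-th root of unity, so that $\psi_k(\sigma)=K^{-1}\sum_{\chi=1}^{K-1}\zeta^{\chi(\kappa(\sigma)-k)}$. Write $\sigma=\sigma'+K^4\sigma''$ with $0\le\sigma',\sigma''<K^4$. For $\chi\ne0$, the matrix $(\zeta^{\chi\kappa(\sigma)})_{\sigma',\sigma''}$ is $K^2$ times a unitary matrix. For $|z|=1$, the vectors $(z^{\sigma'})$ and $(z^{K^4\sigma''})$ both have norm $K^2$. Therefore

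$$
\Big|\sum_\sigma\psi_k(\sigma)z^\sigma\Big|\le K^6=S/K^2 .
$$

Taking $z=1$ gives the second claim. The sum in the first claim is the inner product of $\nu$ with the function $h\mapsto\sum_\sigma\psi_k(\sigma)\nu'(h+(j-i)\sigma)$. By Parseval's identity, this function has norm at most $(S/K^2)\|\nu'\|_2$. □

From now on, $\mathbf E$ denotes the mean over a uniform constraint $q$. Given $\sigma$, the height $h_i$ is uniform on $M$ values. Lemma 1 and (4) thus give

$$
\Pr_q[(h_i,e_i,s_i)=(h,e,s)]\le\frac8{M|E|R}. \tag{5}
$$

### 3.3 An inequality for the best route

Let $x=(x_1,\dots,x_r)$ be a nonnegative function on the points of layers $1,\dots,r$, and define

$$
\Lambda(x)=\mathbf E\ \max_{(y_1,\dots,y_r)\text{ route of }q}\ \frac1r\sum_{i=1}^rx_i(y_i).
$$

If a labelling $(\lambda_t,b_v)$ satisfies all edges, every constraint has a route made of points $(h,c,t,\lambda_t)$: take $b=b_v$. The indicator function of these points has $\|x\|_2^2=rN$ and $\Lambda(x)=1$. When the value is small, a much larger norm is needed.

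**Lemma 2** *If $\mathrm{val}(\Gamma)\le g^{-2}$, then $\Lambda(x)\le12\,\|x\|_2/\sqrt{grN}$ for every $x\ge0$.*

**Proof.** Put

$$
X_i(h,t)=\Big(\sum_{c,\lambda}x_i(h,c,t,\lambda)^2\Big)^{1/2},\qquad
\mu_i(h,c,t,\lambda)=\frac{x_i(h,c,t,\lambda)^2}{X_i(h,t)^2},
$$

with $\mu_i=0$ if the denominator vanishes or $h\notin[0,2M)$. Choose a maximising route $(y_i)$ for each $q$. By the Cauchy–Schwarz inequality, $\Lambda(x)^2\le I_1I_2$, where

$$
I_1=\mathbf E\,\frac1r\sum_iX_i(h_i,t(e_i))^2,\qquad I_2=\mathbf E\,\frac1r\sum_i\mu_i(y_i).
$$

Each $t$ has degree $|E|/|T|$, so (5) yields

$$
I_1\le\frac{8\|x\|_2^2}{rM|T|}=\frac{32R\,\|x\|_2^2}{rN}. \tag{6}
$$

To bound $I_2$, define, with $(e_i,s_i)$ taken from test $k$,

$$
\nu_{ikb}(h)=\sum_{\lambda:\ \pi_{e_i}(\lambda)=b}\mu_i(h,s_i+b,t(e_i),\lambda).
$$

Note that $\sum_b\nu_{ikb}(h)\le1$. If the chosen route of $q$ has common value $b$, then $\mu_i(y_i)\le\nu_{i,\kappa(\sigma),b}(h_i)$ for all $i$. Applying Jensen's inequality and then summing over all $b$, we obtain

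$$
I_2^2\le\frac1{r^2}\sum_{i,j}J_{ij},\qquad
J_{ij}=\mathbf E\sum_b\nu_{i,\kappa(\sigma),b}(h_i)\,\nu_{j,\kappa(\sigma),b}(h_j). \tag{7}
$$

Clearly $J_{ii}\le1$. Let $i\ne j$. We claim that, for all $h$ and $h'$,

$$
\frac1K\sum_{k,b}\nu_{ikb}(h)\,\nu_{jkb}(h')\le\frac8{g^2R^2}. \tag{8}
$$

Indeed, set $\bar\mu(t,\lambda)=\sum_c\mu_i(h,c,t,\lambda)$ and $\bar\mu'(t,\lambda)=\sum_c\mu_j(h',c,t,\lambda)$. For each $t$, each of these is zero or a probability distribution on $\Sigma$. Using the second bound in (4) and summing over the two shifts, the left side of (8) is at most $8/R^2$ times

$$
\frac1{|V|D^2}\sum_{v}\ \sum_{e,e'\ni v}\ \sum_{\lambda,\lambda':\ \pi_e(\lambda)=\pi_{e'}(\lambda')}\bar\mu(t(e),\lambda)\,\bar\mu'(t(e'),\lambda').
$$

This is a collision probability in the sense of [12], and it is at most $\mathrm{val}(\Gamma)$. To see this, label each $t$ at random according to $\bar\mu(t,\cdot)$. Independently, label each $v$ by drawing $e'\ni v$ uniformly, drawing $\lambda'$ from $\bar\mu'(t(e'),\cdot)$ and taking $\pi_{e'}(\lambda')$. Fill in any undefined label arbitrarily. The expected fraction of satisfied edges is at least the displayed quantity, which proves (8).

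All terms being nonnegative, we may let $h_0$ range over $\mathbf Z$ in $J_{ij}$:

$$
J_{ij}\le\frac1{MS}\sum_{k,b}\ \sum_{h\in\mathbf Z}\ \sum_\sigma\Big(\frac1K+\psi_k(\sigma)\Big)\nu_{ikb}(h+i\sigma)\,\nu_{jkb}(h+j\sigma).
$$

For each $\sigma$, at most $2M$ values of $h$ contribute. By (8), the terms with $1/K$ therefore total at most $16/(g^2R^2)$.

For each $k$ we have $\sum_b\|\nu_{ikb}\|_2^2\le2M$, and likewise for $j$. By Lemma 1 and the Cauchy–Schwarz inequality, the terms with $\psi_k$ total at most

$$
\frac1{MS}\cdot K\cdot\frac S{K^2}\cdot2M=\frac2K\le\frac2{g^2R^2}.
$$

Now (7) gives $I_2^2\le1/r+18/(g^2R^2)\le19/(g^2R^2)$. Combining this with (6) and $32\sqrt{19}<144$ completes the proof. □

### 3.4 The routes as minimisers of a Monge cost

We order the points lexicographically and identify them with $1,\dots,H$. We also write $y=(h,\phi)$, where $\phi\in\{1,\dots,H/(2M)\}$ is the rank of $(c,t,\lambda)$. A matrix $F$ is *Monge* if all its mixed differences

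$$
F(y,y')+F(y+1,y'+1)-F(y+1,y')-F(y,y'+1)
$$

are nonpositive.

**Lemma 3** *One can construct integer $H\times H$ Monge matrices $F_0,\dots,F_r$, with polynomially bounded entries, having the following property. For every constraint $q$, if $y_0=(h_0,1)$ and $y_{r+1}=(h_{r+1},1)$, then the sequences $y_1,\dots,y_r$ minimising $\sum_{i=0}^rF_i(y_i,y_{i+1})$ are exactly the routes of $q$.*

**Proof.** Let $y=(h,\phi)=(h,c,t,\lambda)$ and $y'=(h',\phi')=(h',c',t',\lambda')$. At most one constraint $q$ has $h_i=h$ and $h_{i+1}=h'$. If there is none, set $\rho_i(y,y')=0$. Otherwise let $\rho_i(y,y')$ be the sum of those of the following terms that apply:

* $|(c-s_i)-(c'-s_{i+1})|$, if $1\le i\le r-1$;
* $1$, if $i\le r-1$ and $y'$ is not admissible for $q$ in layer $i+1$.

Then $0\le\rho_i\le3R$. For fixed $h$ and $h'$, the matrix $\rho_i$ is Monge in $(\phi,\phi')$. Indeed, its first term is a convex function of $c-c'$, where $c$ and $c'$ are nondecreasing in $\phi$ and $\phi'$, and its second term depends only on $\phi'$.

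With $A=18(r+1)RH$, define

$$
F_i(y,y')=A(h'-h)^2+6R(h'-h)(\phi'-\phi)+\rho_i(y,y'). \tag{9}
$$

The last two terms together are at most $9RH$ in absolute value. For a mixed difference, three cases arise.

1. Neither of the steps $y\to y+1$ and $y'\to y'+1$ changes the height. The first two terms contribute zero, and the third a nonpositive amount.
2. Exactly one step changes the height. The three terms contribute $0$, $-6R$ and at most $6R$.
3. Both steps change the height. The first term contributes $-2A$, and the others at most $36RH\le2A$.

Hence $F_i$ is Monge.

Now fix $q=(h_0,\sigma)$. The $r+1$ height increments of any sequence from $y_0$ to $y_{r+1}$ are integers with mean $\sigma$. If they are not all equal to $\sigma$, their squares sum to at least $(r+1)\sigma^2+1$. The total cost then exceeds $A(r+1)\sigma^2$, because $A>9(r+1)RH$.

If they all equal $\sigma$, the middle terms of (9) telescope to zero, and the cost is $A(r+1)\sigma^2+\sum_i\rho_i(y_i,y_{i+1})$. This last sum is nonnegative and vanishes exactly on the routes of $q$, of which there is at least one. □

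### 3.5 The routes as shortest paths of a grid

Matrices have been encoded in the distances of a grid in [16, 1], and planar realisations of Monge matrices are studied in [5]. We give the version we need in full.

For $i=0,\dots,r+1$, *bundle* $i$ consists of $H$ adjacent parallel straight grid paths, called *wires*. Even bundles run east, and their wires are numbered $1,\dots,H$ from south to north. Odd bundles run north, and their wires are numbered from east to west. The wires of bundles $0$ and $r+1$ have one edge. The others are *long* and have $L$ edges, where

$$
L\ge\ell N,\qquad\ell=2(r+1)H^2 . \tag{10}
$$

For Theorem 1 we take $L=\ell N$.

Bundles $i$ and $i+1$ are joined by *switch* $i$, a square grid of $H\times H$ nodes. For even $i$, the incoming wires end at the nodes of its west side and the outgoing wires start at those of its north side. For odd $i$, the corresponding sides are south and east. The result is a staircase (Figure 1). Since $r$ is odd, it begins and ends eastward.

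```
                                            :
                 [switch 1]==bundle 2==[switch 2]
                     ||
                  bundle 1
                     ||
     ==bundle 0==[switch 0]
```
Figure 1: The beginning of the staircase

Our network is the smallest rectangular grid containing the staircase. Its number $m$ of arcs is polynomial, and exceeds $rHL$, $n$ and $g$. At most $\ell$ edges of the staircase lie outside the long wires. The origin of $q$ is the start of wire $(h_0,1)$ of bundle $0$, on the west face. Its destination is the end of wire $(h_{r+1},1)$ of bundle $r+1$, on the east face.

We next give each edge $a$ an integer *offset* $\omega_a$. In switch $i$, let $\langle y,z\rangle$ be the node aligned with incoming wire $y$ and outgoing wire $z$.

* For even $i$, incoming wire $y$ ends at $\langle y,H\rangle$, and its last edge has offset $F_i(y,H)$. The eastward edge from $\langle y,z+1\rangle$ to $\langle y,z\rangle$ has offset $F_i(y,z)-F_i(y,z+1)$.
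* For odd $i$, incoming wire $y$ ends at $\langle y,1\rangle$, and its last edge has offset $F_i(y,1)$. The northward edge from $\langle y,z\rangle$ to $\langle y,z+1\rangle$ has offset $F_i(y,z+1)-F_i(y,z)$.

All other staircase edges have offset zero. Let $\Omega$ be the sum of the absolute values of these offsets, and give every edge outside the staircase the offset $2\Omega+1$. Finally, set

$$
\bar w_a=1+\eta\,\omega_a,\qquad\eta=\big\lceil m(2\Omega+1)/\delta\big\rceil^{-1}.
$$

The cost of any simple path is then within $\delta$ of its number of edges. In particular, all weights lie in $[1-\delta,1+\delta]$.

**Lemma 4** *Under $\bar w$, every shortest path from $o_q$ to $d_q$ lies in the staircase, and the long wires it uses form a route of $q$. Every route arises in this way. Every other simple path from $o_q$ to $d_q$ costs at least $C_q(\bar w)+\eta$.*

**Proof.** All paths from $o_q$ to $d_q$ moving only east and north have the same number of edges. Any other path has at least two more, and so is not shortest. An east–north path that leaves the staircase has offset at least $\Omega+1$, whereas one inside has offset at most $\Omega$. It remains to compare the east–north paths in the staircase, each of which uses exactly one wire $y_i$ of each bundle.

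Consider the passage from wire $y$ to wire $y'$ through switch $i$, including the last edge of wire $y$. If the path turns only at $\langle y,y'\rangle$, its offset telescopes to $F_i(y,y')$. No other passage is cheaper, for the following reasons.

* For even $i$, the path makes each move $z+1\to z$, for $y'\le z<H$, at a first coordinate at least $y$. By the Monge property, $F_i(\cdot,z)-F_i(\cdot,z+1)$ is nondecreasing.
* For odd $i$, it makes each move $z\to z+1$, for $1\le z<y'$, at a first coordinate at most $y$, and $F_i(\cdot,z+1)-F_i(\cdot,z)$ is nonincreasing.

The least offset for given wires is thus $\sum_iF_i(y_i,y_{i+1})$, and Lemma 3 gives the first two claims. The third holds because all weights are multiples of $\eta$. □

### 3.6 Choosing the upper bounds

**Proof of Theorem 1.** Set

$$
\gamma=\eta/m^2,\qquad\Delta=rL\gamma,\qquad u_q=C_q(\bar w)-\Delta,\qquad f_0=\tfrac12rNL\gamma^2 .
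$$

The residuals sum to $n\Delta\le\eta\le\delta$, so the instance is $\delta$-uniform. All weights and bounds are multiples of $\gamma$. Every integer parameter, including $1/\gamma$, is polynomially bounded, and the construction takes polynomial time.

For the first property, take a set of long wires containing a route of every constraint, and lower each of their edges by $\gamma$. By Lemma 4, each *a priori* shortest path of $q$ loses at most $\Delta$, and one loses exactly $\Delta$. Any other simple path loses at most $m\gamma<\eta$. Hence $C_q(w)=u_q$ for all $q$. The set of all long wires always qualifies. If $\mathrm{val}(\Gamma)=1$, so does the set of $rN$ wires described before Lemma 2, which gives $f(w)=f_0$.

For the second property, let $Y=f(w)/f_0\le g$. Then

$$
\|w-\bar w\|_1\le\sqrt m\,\sqrt{grNL}\,\gamma\le m\sqrt g\,\gamma<\eta .
$$

By Lemma 4, only *a priori* shortest paths can cost less than $C_q(\bar w)$ under $w$. Define

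$$
x_i(y)=\frac1{L\gamma}\sum_{a\in\text{wire }y\text{ of bundle }i}|w_a-\bar w_a|\qquad(1\le i\le r),
$$

and let $W$ be the sum of $|w_a-\bar w_a|$ over the staircase edges outside the long wires. We obtain

$$
\mathbf E\,[C_q(\bar w)-C_q(w)]\le\Delta\,\Lambda(x)+W. \tag{11}
$$

The Cauchy–Schwarz inequality on each wire gives $\|x\|_2^2\le YrN$. So $\Lambda(x)\le12\sqrt{Y/g}$ by Lemma 2. Similarly, by (10),

$$
W\le\sqrt{\ell\,YrNL}\;\gamma\le\Delta\sqrt{Y/r}\le\Delta\sqrt{Y/g}.
$$

This proves (3). For a feasible $w$, the left side of (3) is at least $\Delta$. Hence either $f(w)>gf_0$, or (3) applies and gives $f(w)\ge gf_0/169$. □

## 4 Some consequences

### 4.1 Lower bounds on the approximation factor

**Theorem 2** *Fix $\delta$ and consider polynomial algorithms for problem (1) on $\delta$-uniform instances.*

1. *Unless P = NP, none achieves a factor $(\log m)^c$, for any constant $c$.*
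2. *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}})$, none achieves a factor $2^{\log^{1-\epsilon}m}$, for any constant $\epsilon>0$.*
3. *Suppose that, for some $c>0$, it is NP-hard to distinguish games of value 1 from games of value at most $|\Gamma|^{-c}$. Then, unless P = NP, none achieves a factor $m^{c'}$, for some $c'>0$.*

*The same statements hold for the exact problem, even on instances known to be feasible, and for the regularised problem (2). They also hold for problem (1) on planar networks of maximum degree four with $\bar w\equiv1$ and all terminals on the outer face.*

The hypothesis of the third statement is a form of Moshkovitz's projection games conjecture [18].

**Proof.** By Theorem 1, a factor smaller than $g/169$ distinguishes value 1 from value at most $g^{-2}$, both for (1) and for the exact problem. Moreover, $\log m=O(\log|\Gamma|+\log g)$.

The first statement follows from (H2) with $g=\lfloor(\log|\Gamma|)^{c+1}\rfloor$, and the third by taking $g=\lfloor|\Gamma|^{c/2}\rfloor$. For the second, apply (H1) with $j=\lceil(\log s)^{1/\epsilon}\rceil$ and $g=\lfloor2^{c_0j/2}\rfloor$. Then $\log m=O(j\log s)=O(j^{1+\epsilon})$. So $m$ is quasi-polynomial in $s$, and $\log^{1-\epsilon}m=o(\log g)$.

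For (2), take $\alpha=169\Delta^2/(gf_0)$. If the value is 1, the optimum is at most $169\Delta^2/g$. Suppose the value is at most $g^{-2}$. When $f(w)\ge gf_0/676$, the second term of (2) is at least $\Delta^2/4$. Otherwise (3) gives $\mathbf E[C_q(w)-u_q]\ge\Delta/2$, so the first term is at least $\Delta^2/4$. The gap is therefore at least $g/676$.

For the last claim, replace each arc $a$ by a path of $\bar w_a/\eta$ arcs of weight 1, and divide the bounds by $\eta$. A change $z$ on $a$ corresponds to a total change $z/\eta$ on this path. Its least cost is $z^2/(2\eta\bar w_a)$, attained by spreading it evenly, which preserves nonnegativity. The gap thus shrinks by a factor of at most $(1+\delta)/(1-\delta)\le3$. □

### 4.2 The role of the norm

We now replace the objective of (1) by $\|w-\bar w\|_p$.

**Theorem 3** *For every fixed rational $p$ with $1<p<\infty$, the three numbered statements of Theorem 2 hold for the $\ell_p$ problem on $\delta$-uniform instances.*

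**Proof.** We use the same construction with $L=\ell N^{\lceil1/(p-1)\rceil}$, so that $\ell^{p-1}N\le L^{p-1}$. If the value is 1, some feasible $w$ has $\|w-\bar w\|_p^p=rNL\gamma^p$.

Suppose the value is at most $g^{-2}$. Let $w$ be feasible, and put $Y=\max\{1,\|w-\bar w\|_p^p/(rNL\gamma^p)\}$. It suffices to prove that

$$
Y\ge c_p\,g^{\min(1,p-1)} \tag{12}
$$

for some constant $c_p>0$, since the argument of Theorem 2 works with any fixed positive power of $g$ as the gap.

We may assume $Y\le g$ and $Y\le2^{-p}g^{p-1}$. Hölder's inequality gives $\|w-\bar w\|_1\le mg\gamma<\eta$, so (11) holds. It also gives

$$
\|x\|_p^p\le YrN,\qquad W\le\Delta\,(Y/r^{p-1})^{1/p}\le\Delta/2 .
$$

Feasibility therefore implies $\Lambda(x)\ge\frac12$.

By (5), a given point of a given layer is admissible for a fraction at most $8/(M|T|R)=32/N$ of the constraints: there are $|E|/|T|$ possible edges $e_i$, and each determines $s_i$. Hence $\Lambda(x')\le32\|x'\|_1/(rN)$ for all $x'\ge0$.

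Let $\theta=(256Y)^{1/(p-1)}$, and split $x$ into its entries in $[0,\frac18]$, in $(\frac18,\theta]$ and in $(\theta,\infty)$. The first part has $\Lambda\le\frac18$. The third has $\Lambda\le32Y\theta^{1-p}=\frac18$. As $\Lambda$ is subadditive, the second has $\Lambda\ge\frac14$. Its squared $\ell_2$ norm is at most $YrN\max(8^{p-2},\theta^{2-p})$, so Lemma 2 gives

$$
Y\max(8^{p-2},\theta^{2-p})\ge g/2304 .
$$

The left side is a constant multiple of $Y$ when $p\ge2$, and of $Y^{1/(p-1)}$ when $p<2$. This proves (12). □

The two extreme norms behave differently. The first statement below is elementary (compare [21]) and is included to calibrate the lower bounds.

**Theorem 4** *On arbitrary networks, the following can be achieved in polynomial time.*

1. *A factor $1+\epsilon$ for the $\ell_\infty$ problem, for any $\epsilon>0$, and a factor $4m$ for problem (1).*
2. *A factor $(1+\ln n)(1+2\lceil\log_2n\rceil)$ for the $\ell_1$ problem, provided the sum $B$ of the positive residuals is at most $\min_a\bar w_a$. This condition holds on $\delta$-uniform instances.*

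**Proof.** We only lower weights, so we may discard the constraints already satisfied by $\bar w$. Suppose some remain.

Let $w(\theta)_a=\max(\bar w_a-\theta,0)$. Any feasible $w$ with $\|w-\bar w\|_\infty\le\theta$ satisfies $w\ge w(\theta)$, so that $w(\theta)$ is feasible too. The $\ell_\infty$ optimum is thus the least $\theta^*$ for which $w(\theta^*)$ is feasible. It lies between $\max_q\beta_q/m$ and $\max_q\beta_q$, and bisection approximates it. For $\theta^*\le\theta\le2\theta^*$ we have $f(w(\theta))\le2m(\theta^*)^2$, while every feasible point has $f\ge(\theta^*)^2/2$. This proves the first statement.

For the second, let $\theta_{qa}+u_q$ be the least *a priori* cost of a walk from $o_q$ to $d_q$ through the arc $a$. Consider the set cover problem in which a pair $(a,\theta)$, with $0<\theta\le B$, has price $\theta$ and covers the constraints with $\theta_{qa}\le\theta$. Only the polynomially many pairs $(a,\theta_{qa})$ need be kept. Given a cover, lower each arc by the largest $\theta$ selected for it. The result is nonnegative and feasible, and its $\ell_1$ distance from $\bar w$ is at most the price of the cover.

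Let $w^*$ be optimal and $z=|w^*-\bar w|$, with $Z=\|z\|_1$. Lowering one arc on a shortest path of each $q$ by $\beta_q$ shows that $Z\le B$. Let $P_q$ be a shortest path of $q$ under $w^*$, and put $\tau_q=\bar w(P_q)-u_q$. Then $0<\tau_q\le z(P_q)\le Z$, and $\theta_{qa}\le\tau_q$ for all $a\in P_q$.

We now build a fractional cover. Each constraint with $\tau_q\le Z/n$ is covered by one pair $(a,\tau_q)$, at a total price of at most $Z$. For each $\theta=Z/2^j$ with $0\le j<\lceil\log_2n\rceil$, give the pair $(a,\theta)$ the coefficient $2z_a/\theta$. This costs $2Z$ and covers every $q$ with $\theta/2<\tau_q\le\theta$. The total price is at most $(1+2\lceil\log_2n\rceil)Z$. The greedy algorithm finds a cover within a factor $1+\ln n$ of any fractional cover [10]. □

## 5 Conclusions and perspectives

The NP-hardness proved in [3] extends to almost polynomial inapproximability, unless NP has quasi-polynomial algorithms, on planar grids with boundary observations, a nearly homogeneous estimate and tiny residuals. On these instances the difficulty depends on the norm: it is present for $1<p<\infty$, while $\ell_1$ and $\ell_\infty$ admit good approximations.

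These are worst-case, asymptotic results. The reduction has a high polynomial degree and says little about networks of the size tested in [3]. It also relies on small variations of $\bar w$, or on subdivided edges. The approximability of the problem on a full grid with exactly constant weights is left open.
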